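\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\hilb}{\mathcal{H}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\op}[2]{|#1\rangle\langle #2|}
\newcommand{\ep}{\varepsilon}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bR}{\boldsymbol{R}}

\begin{document}

\title{A short proof of selective PPT monotonicity for the genuine multipartite Rains entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Murray, Bhattacharya, Cerezo, Lyu, and Wilde showed that the genuine multipartite Rains entanglement (GMRE) of a finite-dimensional state cannot grow on average under a selective positive partial transpose (PPT) operation. Their theorem covers every divergence that obeys data processing, a scaling rule, and a direct-sum inequality. We give a simpler proof under the same hypotheses. The idea is to normalize the reference operator, and each of its branches, by a sum of partial-transpose norms instead of by the trace. The logarithmic term in the GMRE then vanishes on both sides of the claimed inequality, and the theorem reduces to nonnegativity of the classical relative entropy. We also shorten the derivation of their one-shot bounds on GHZ distillation.
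\end{abstract}

\begin{IEEEkeywords}
Multipartite entanglement, Rains relative entropy, entanglement monotones, selective PPT operations.
\end{IEEEkeywords}

\section{Introduction}

\textbf{Background and motivation}:
A local measurement can increase entanglement for some of its outcomes, but an entanglement monotone must not increase on average~\cite{vedral1998,vidal2000}. For the relative entropy of entanglement, Vedral and Plenio~\cite{vedral1998} gave a short argument for this property. One applies the measurement to a separable reference state, notes that every normalized branch is again separable, and discards a nonnegative classical relative entropy.

The Rains relative entropy~\cite{rains2001} is also a divergence from a set of reference operators~\cite{audenaert2002}. However, a branch of such an operator, divided by its trace, need not belong to the set. Eisert and Wilde~\cite{eisert2022} identified this as the main obstacle to selective monotonicity. They overcame it by using arbitrary reference states and tracking a logarithmic negativity penalty through the measurement. Murray \emph{et al.}\ defined the genuine multipartite Rains entanglement (GMRE) and adapted that argument to prove their main result, selective PPT monotonicity of the GMRE~\cite[Theorem~4]{murray2026}. In their setting, a decomposition of the reference state over bipartitions must be tracked as well. Their longer paper follows the same route~\cite[Theorem~11]{flood2026}, and we know of no other proof.

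\textbf{Summary of contributions}:
We observe that the obstacle comes only from dividing by the trace. If each branch is divided by the norm that defines the reference set, then it lies in the set by construction, and the divisors sum to at most one. The argument of Vedral and Plenio then applies directly. This proves \cite[Theorem~4]{murray2026} for every divergence satisfying its hypotheses, namely data processing, scaling, and the direct-sum inequality. There is no penalty to track and no distribution over bipartitions to update. We then recover the one-shot distillation bounds of \cite[Theorem~10]{murray2026} without the case distinction and the two calculus lemmas used there. No result of~\cite{murray2026,flood2026} is assumed.

The individual tools are known. Absorbing the penalty by rescaling is due to Audenaert \emph{et al.}~\cite{audenaert2002}; see also \cite[Lemma~3]{eisert2022} and \cite[Theorem~1]{murray2026}. The trace-norm estimate that we reprove is the one behind monotonicity of the negativity~\cite{eisert2001,vidal2002,plenio2005}, and it has analogues for general gauge functions~\cite{regula2018}. Our contribution is to take the terms of that estimate as the weights in the direct-sum inequality.

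\section{Preliminaries}

All Hilbert spaces are finite-dimensional and all outcome sets are finite. We write $\mc{S}(\hilb)$ for the states on $\hilb$, and $\hilb_k$ for a space shared by $k\geq2$ parties. The index $m$ runs over the bipartitions of the parties into two nonempty groups, and $T_m$ is the transpose on one group of $m$. The map $T_m$ preserves trace and Hermiticity, and it is its own inverse.

For a probability distribution $p$ and nonnegative weights $q$, let $D(p\|q)\coloneqq\sum_{x:p_x>0}p_x\log_2(p_x/q_x)$, which is $+\infty$ if a denominator vanishes. Since $p_x\ln(p_x/q_x)\geq p_x-q_x$,
\begin{equation}
D(p\|q)\geq0\quad\text{whenever}\quad\sum_xq_x\leq1.
\label{eq:gibbs}
\end{equation}

Let $\bD(\rho\|\sigma)\in\mathbb{R}\cup\{+\infty\}$ be a function of a state $\rho$ and a positive semi-definite (PSD) operator $\sigma$. The hypotheses of \cite[Theorem~4]{murray2026} are as follows.
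\begin{enumerate}
\item \emph{Data processing}: for every quantum channel $\mc{N}$,
\begin{equation}
\bD(\rho\|\sigma)\geq\bD(\mc{N}(\rho)\|\mc{N}(\sigma)).
\label{eq:dpi}
\end{equation}
\item \emph{Scaling}: for every $c>0$,
\begin{equation}
\bD(\rho\|c\sigma)=\bD(\rho\|\sigma)-\log_2c.
\label{eq:scaling}
\end{equation}
\item \emph{Direct-sum inequality}: for a probability distribution $p$, nonnegative weights $q$, states $\rho_x$, and PSD operators $\sigma_x$,
\begin{multline}
\bD\Bigl(\sum_xp_x\op{x}{x}\otimes\rho_x\Bigm\|\sum_xq_x\op{x}{x}\otimes\sigma_x\Bigr)\\
\geq D(p\|q)+\sum_{x:p_x>0}p_x\bD(\rho_x\|\sigma_x).
\label{eq:directsum}
\end{multline}
\end{enumerate}

The main examples are the quantum relative entropy $D(\rho\|\sigma)\coloneqq\Tr[\rho(\log_2\rho-\log_2\sigma)]$ and, for $\alpha>1$, the sandwiched R\'enyi relative entropy~\cite{muller2013,wilde2014}
\begin{equation}
\widetilde{D}_\alpha(\rho\|\sigma)\coloneqq\frac{1}{\alpha-1}\log_2\Tr\Bigl[\bigl(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\bigr)^\alpha\Bigr].
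\end{equation}
Both are $+\infty$ unless the support of $\sigma$ contains that of $\rho$. They satisfy \eqref{eq:dpi} by~\cite{lindblad1975,frank2013}, \eqref{eq:scaling} by inspection, and \eqref{eq:directsum} by \cite[Lemmas~1 and~2]{eisert2022}.

\section{GMRE definition and normalization}

The multipartite $\bD$-Rains entanglement of $\rho\in\mc{S}(\hilb_k)$ is~\cite{murray2026}
\begin{multline}
\bR(\rho)\coloneqq\inf\Bigl\{\bD\Bigl(\rho\Bigm\|\sum_mr_m\omega_m\Bigr)\\
+\log_2\sum_mr_m\norm{T_m(\omega_m)}_1\Bigr\},
\label{eq:def}
\end{multline}
with the infimum taken over probability distributions $(r_m)_m$ and states $\omega_m\in\mc{S}(\hilb_k)$. The choice $\bD=D$ gives the GMRE $R$, and $\bD=\widetilde{D}_\alpha$ gives its R\'enyi version $\widetilde{R}_\alpha$.

By a \emph{tuple} we mean a family $\tau=(\tau_m)_m$ of PSD operators, one for each bipartition. We write
\begin{equation}
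\bar\tau\coloneqq\sum_m\tau_m,\qquad N(\tau)\coloneqq\sum_m\norm{T_m(\tau_m)}_1.
\end{equation}
Note that $N(c\tau)=cN(\tau)$ for $c\geq0$, and that $N(\tau)=0$ only if $\tau=0$.

\begin{lemma}\label{lem:normalize}
If $\bD$ satisfies \eqref{eq:scaling}, then for all $\rho\in\mc{S}(\hilb_k)$,
\begin{equation}
\bR(\rho)=\inf_{\tau:N(\tau)=1}\bD(\rho\|\bar\tau).
\end{equation}
\end{lemma}

\begin{proof}
With $\tau_m=r_m\omega_m$, the right side of \eqref{eq:def} is the infimum of $\bD(\rho\|\bar\tau)+\log_2N(\tau)$ over tuples with $\Tr[\bar\tau]=1$. By \eqref{eq:scaling}, this objective is unchanged under $\tau\to c\tau$ for $c>0$. We may therefore impose $N(\tau)=1$ in place of $\Tr[\bar\tau]=1$.
\end{proof}

\section{Selective PPT monotonicity of GMRE}

\begin{definition}[\!\!\cite{eisert2022,murray2026}]
A selective PPT operation is a family $(\mc{P}_x)_x$ of completely positive maps, from operators on $\hilb_k$ to operators on $\hilb_k'$, such that $\sum_x\mc{P}_x$ preserves trace and every $T_m\circ\mc{P}_x\circ T_m$ is completely positive.
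\end{definition}

\begin{theorem}[{\!\!\cite[Theorem~4]{murray2026}}]\label{thm:main}
Suppose that $\bD$ satisfies \eqref{eq:dpi}--\eqref{eq:directsum}. Given $\rho\in\mc{S}(\hilb_k)$ and a selective PPT operation $(\mc{P}_x)_x$, write $\mc{P}_x(\rho)=p_x\rho_x$, where $p_x\geq0$ and $\rho_x$ is a state (arbitrary if $p_x=0$). Then
\begin{equation}
\bR(\rho)\geq\sum_{x:p_x>0}p_x\bR(\rho_x).
\end{equation}
\end{theorem}

\begin{proof}
Fix a tuple $\tau$ with $N(\tau)=1$. Apply $\mc{P}_x$ to each entry, and normalize the resulting tuple by $N$:
\begin{equation}
\mc{P}_x(\tau)=q_x\tau^x,\quad q_x\coloneqq N(\mc{P}_x(\tau)),\quad N(\tau^x)=1.
\label{eq:branches}
\end{equation}
If $q_x=0$, then $\mc{P}_x(\tau)=0$, and any $\tau^x$ with $N(\tau^x)=1$ will do.

The maps $\mc{Q}_{m,x}\coloneqq T_m\circ\mc{P}_x\circ T_m$ are positive, and their sum over $x$ preserves trace. Let $Y_m^\pm$ be the positive and negative parts of $T_m(\tau_m)$. By the triangle inequality,
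\begin{align}
\sum_xq_x&=\sum_{m,x}\norm{\mc{Q}_{m,x}(Y_m^+-Y_m^-)}_1\notag\\
&\leq\sum_{m,x}\Tr[\mc{Q}_{m,x}(Y_m^++Y_m^-)]=N(\tau)=1.
\label{eq:weights}
\end{align}
Now apply \eqref{eq:dpi} to the channel $\sum_x\op{x}{x}\otimes\mc{P}_x(\cdot)$, followed by \eqref{eq:directsum}. Since $\mc{P}_x(\bar\tau)=q_x\bar\tau^x$, we obtain
\begin{align}
\bD(\rho\|\bar\tau)&\geq D(p\|q)+\sum_{x:p_x>0}p_x\bD(\rho_x\|\bar\tau^x)\notag\\
&\geq\sum_{x:p_x>0}p_x\bR(\rho_x),
\end{align}
where the last step uses \eqref{eq:gibbs} and Lemma~\ref{lem:normalize}. The infimum of the left side over $\tau$ is $\bR(\rho)$, again by Lemma~\ref{lem:normalize}.
\end{proof}

\begin{remark}
The proof in~\cite{murray2026} also uses \eqref{eq:dpi}, \eqref{eq:directsum}, and a cited form of \eqref{eq:weights}, but with trace weights in \eqref{eq:directsum}. It therefore introduces conditional probabilities and states for each pair $(m,x)$, combines $D(p\|q)$ with the input penalty to produce a penalty for each outcome, and verifies that the posterior weights decompose each branch \cite[Eqs.~(22)--(25)]{murray2026}. With the weights in \eqref{eq:branches}, all of these steps are replaced by $D(p\|q)\geq0$.
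\end{remark}

\section{Upper bound on GHZ-distillable entanglement}

We turn to the main application of Theorem~\ref{thm:main} in~\cite{murray2026}. Let $\Phi^d\coloneqq\frac1d\sum_{i,j=0}^{d-1}\op{i}{j}^{\otimes k}$ be the GHZ state. Consider a protocol of local operations and classical communication (LOCC) that acts on $\rho$ and announces success or failure. Suppose that it succeeds with probability $p$, and then outputs a state $\omega$ with $\Tr[\Phi^d\omega]\geq1-\ep$. The supremum of $p\log_2d$ over all $d$ and all such protocols is denoted by $E^\ep_{\operatorname{PD}}(\rho)$. Restricting to $p=1$ defines $E^\ep_{\operatorname{D}}(\rho)$, so that $E^\ep_{\operatorname{D}}(\rho)\leq E^\ep_{\operatorname{PD}}(\rho)$.

\begin{theorem}[{\!\!\cite[Theorem~10]{murray2026}}]
For $\rho\in\mc{S}(\hilb_k)$, $\ep\in[0,1)$, and $\alpha>1$,
\begin{align}
E^\ep_{\operatorname{PD}}(\rho)&\leq\frac{R(\rho)+h_2(\ep)}{1-\ep},\label{eq:pd1}\\
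E^\ep_{\operatorname{PD}}(\rho)&\leq\widetilde{R}_\alpha(\rho)+\frac{\alpha}{\alpha-1}\log_2\frac{1}{1-\ep},\label{eq:pd2}
\end{align}
where $h_2(\ep)\coloneqq-\ep\log_2\ep-(1-\ep)\log_2(1-\ep)$.
\end{theorem}

As in~\cite{murray2026}, we use an overlap estimate going back to Rains~\cite{rains2001}. The saving comes from a standard device of hypothesis testing: we shrink the test until it accepts with probability exactly $1-\ep$.

\begin{proof}
Fix a protocol with $p>0$, and let $\tau$ be a tuple on its output space with $N(\tau)=1$. The operator $d\,T_m(\Phi^d)$ permutes the $d^2$ vectors $|i\cdots i\rangle|j\cdots j\rangle$, split according to $m$, and vanishes on their orthogonal complement. Its operator norm is thus one, and
\begin{align}
\Tr[\Phi^d\bar\tau]&=\sum_m\Tr[T_m(\Phi^d)T_m(\tau_m)]\leq1/d,\\
\Tr[\bar\tau]&=\sum_m\Tr[T_m(\tau_m)]\leq1.\label{eq:trace}
\end{align}
Set $M\coloneqq(1-\ep)\Phi^d/\Tr[\Phi^d\omega]$, so that $0\leq M\leq I$. The measurement $(M,I-M)$ sends $\omega$ to $(1-\ep,\ep)$, and it sends $\bar\tau$ to weights $(a,b)$ with $a\leq1/d$ and $b\leq1$. Data processing gives
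\begin{align}
D(\omega\|\bar\tau)&\geq(1-\ep)\log_2d-h_2(\ep),\label{eq:test1}\\
\widetilde{D}_\alpha(\omega\|\bar\tau)&\geq\log_2d-\frac{\alpha}{\alpha-1}\log_2\frac{1}{1-\ep},\label{eq:test2}
\end{align}
where for \eqref{eq:test2} we keep only the term $(1-\ep)^\alpha a^{1-\alpha}$ of the classical R\'enyi sum. By Lemma~\ref{lem:normalize}, the right sides are lower bounds on $R(\omega)$ and $\widetilde{R}_\alpha(\omega)$, respectively.

Each branch of an LOCC protocol has product Kraus operators. Composing it with $T_m$ on both sides replaces some of their factors by complex conjugates, so the two branches form a selective PPT operation. Also, $R$ and $\widetilde{R}_\alpha$ are nonnegative, by \eqref{eq:trace} and data processing under the trace map. We may therefore drop the failure branch in Theorem~\ref{thm:main} to get $R(\rho)\geq pR(\omega)$ and $\widetilde{R}_\alpha(\rho)\geq p\widetilde{R}_\alpha(\omega)$. Insert the lower bounds from \eqref{eq:test1} and \eqref{eq:test2}, and use $p\leq1$ in the subtracted terms. Taking the supremum over protocols yields \eqref{eq:pd1} and \eqref{eq:pd2}.
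\end{proof}

\section{Conclusion}

Once reference tuples and their branches are normalized by $N$, selective PPT monotonicity of the GMRE has the same proof as selective monotonicity of the relative entropy of entanglement. The argument covers every divergence satisfying \eqref{eq:dpi}--\eqref{eq:directsum} and any number of parties; for $k=2$, it also simplifies the proof of \cite[Theorem~6]{eisert2022}. The partial transpose enters only through \eqref{eq:weights}, so the proof applies to any other norm that a given instrument contracts in this sense.

\end{document}
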